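# How Large Is the Error in Clustering with Statistical Error Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CluStErr estimator of Vogt and Schmid (2017) overestimates the number of clusters with asymptotic probability $\alpha$, whichever consistent clustering algorithm it is built on. We ask how large the excess is when this happens. In the Gaussian model, the answer depends strongly on the algorithm. With average linkage, the excess has a Poisson limit. With single linkage, it has an explicit limit law with tail index $1/\sqrt3$ and infinite mean. With the $k$-means algorithm proposed for the method, under a polynomial cap on the iterations, the estimator is either exactly right or larger than a power of the sample size $n$. For homogeneous data with $p\le n\le p^{1.01}$, where $p$ is the dimension, we remove the cap and find the power: an erroneous estimate equals $n^{25/98+o(1)}$. A simple correction bounds the excess by a Poisson variable for every consistent algorithm.

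**Key words:** Cluster analysis; number of clusters; overestimation; hierarchical clustering; $k$-means clustering; extreme values.

**AMS 2010 subject classifications:** 62H30; 62E20; 60G70.

## 1 Introduction

When thousands of genes or temperature profiles are sorted into groups, the number of groups $K_0$ usually has to be estimated. One way to do so is to test $K=1,2,\ldots$ in turn and to report the first value that is not rejected. Vogt and Schmid (2017) base such a procedure, called CluStErr, on the largest residual sum of squares among the $n$ subjects. They prove that
$$\mathbb P(\widehat K_0>K_0)=\alpha+o(1),\qquad \mathbb P(\widehat K_0<K_0)=o(1),\tag{1.1}$$
where $\alpha$ is the level of the tests. The underlying clustering algorithm only has to recover the classes when it is given $K_0$. They name $k$-means and the usual linkage methods as examples.

Guarantees of this type have since been obtained for other procedures, for instance by Jin et al. (2023) for networks and by Wu, Bien and Panigrahi (2025) for randomized hierarchical clustering. They bound the probability of reporting too many clusters, but do not distinguish one superfluous cluster from a hundred. In regular model selection, the size of such an error is well understood: Shibata (1976) and Woodroofe (1982) derived the limit law of the number of superfluous parameters chosen by Akaike's criterion. We know of no analogue for a test-based estimator of the number of clusters. The difficulty is that for $K>K_0$ the algorithm is splitting pure noise, so consistency tells us nothing about its output.

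In this paper we determine the size of the error of CluStErr. With $\lambda=-\log(1-\alpha)$, the results are as follows.

| Algorithm | Behaviour of $\widehat K_0-K_0$ |
|---|---|
| Average linkage | Converges to a Poisson law with mean $\lambda$ |
| Single linkage | Converges to a law with tail of order $m^{-1/\sqrt3}$ |
| $k$-means, capped iterations | Exceeds $n^{c}$ whenever it is not zero |
| $k$-means to convergence, $K_0=1$, $n\le p^{1.01}$ | Equals $n^{25/98+o(1)}$ whenever it is not zero |

The reason for these differences is that a false rejection at $K_0$ is caused by a few subjects with unusually long noise vectors. The tests keep rejecting until the algorithm gives those particular subjects special treatment. Average linkage splits them off first. Single linkage does so after a random delay. The $k$-means algorithm overlooks them for a very long time.

Two lines of earlier work are close to our analysis. The first concerns extremes of random point clouds. Penrose (1998) and Hsing and Rootzén (2005) study the longest edge of the minimal spanning tree in fixed dimension. Hu (2026) obtains connectivity laws for points on spheres of growing dimension, and Heiny and Kleemann (2023) treat the largest interpoint distance. As in that literature, we reduce connectivity to isolated points. What we need in addition is the joint law of a point's norm and its isolation.

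The second line concerns clustering algorithms in high dimensions. Borysov, Hannig and Marron (2014) study how hierarchical clustering separates the components of a mixture. Lederman et al. (2026) show that Lloyd's iteration can freeze because each point attracts its own cluster mean, and we use this mechanism in one step. We also use the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011).

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 gives the correction and lists what remains open. The proofs of the theorems are in the Supplement.

## 2 Model

The subjects $1,\ldots,n$ are partitioned into classes $G_1,\ldots,G_{K_0}$. For $i\in G_k$ we observe
$$Y_i=\mu_k+\alpha_i\mathbf 1+\varepsilon_i\in\mathbb R^p .$$
Here $\mu_k$ is a deterministic signal whose entries sum to zero, $\alpha_i$ is an arbitrary intercept, and $\varepsilon_i$ is noise. Subtracting from $Y_i$ the mean of its entries removes the intercept. We call the result $\widehat Y_i$.

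## 3 Estimation Method

### 3.1 The general method

For each $K$, an algorithm supplies a partition of the subjects. Let $\mathrm{RSS}_i^{[K]}$ be the squared distance from $\widehat Y_i$ to the mean of its cluster, and put
$$\widehat\Delta_i^{[K]}=\frac{\mathrm{RSS}_i^{[K]}/\widehat\sigma^2-p}{\widehat\kappa\sqrt p}.$$
The quantities $\widehat\sigma^2$ and $\widehat\kappa$ estimate the error variance and the standard deviation of a squared standardized error. Let $q(\alpha)$ be the $(1-\alpha)$-quantile of the maximum of $n$ independent copies of $(\chi_p^2-p)/\sqrt{2p}$. A partition is *accepted* if $\max_i\widehat\Delta_i^{[K]}\le q(\alpha)$. The estimator $\widehat K_0$ is the smallest $K$ whose partition is accepted.

### 3.2 The clustering algorithms

All algorithms use squared Euclidean distances between the vectors $\widehat Y_i$.

**Linkage algorithms.** Starting from singletons, the two closest clusters are merged until $K$ remain. Closeness is measured by the mean pairwise distance in average linkage, and by the smallest pairwise distance in single linkage.

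**The $k$-means algorithm.** Vogt and Schmid choose starting values by the farthest-first traversal of Gonzalez (1985). The first *seed* $i_1$ is a fixed index. The seed $i_k$ is the subject whose distance to the nearest of $i_1,\ldots,i_{k-1}$ is largest. Assigning every subject to the nearest of the first $K$ seeds gives the *starting partition*, whose clusters we call *cells*. Each subsequent Lloyd iteration reassigns every subject to the nearest cluster mean. Empty clusters are dropped.

## 4 Asymptotics

### 4.1 Assumptions

We fix $\alpha\in(0,1)$ and $K_0$, and let $p\to\infty$. For some constants $\delta,\delta_0,C>0$, we assume:

- **(C1)** The entries $\varepsilon_{ij}$ are independent $N(0,\sigma^2)$ variables.
- **(C2)** $\|\mu_k\|^2\le Cp$, and $\|\mu_k-\mu_l\|^2\ge\delta_0p$ for $k\ne l$.
- **(C3)** $|G_k|/n\to\pi_k>0$ for every $k$, and $p^{1/2+\delta}\le n\le p^{1/\delta}$.
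- **(C4)** The estimators $\widehat\sigma^2=\sigma^2+O_p(p^{-1/2-\delta})$ and $\widehat\kappa=\sqrt2+O_p(p^{-\delta})$ do not depend on $K$.

Condition (C1) is the case for which $q(\alpha)$ is calibrated, so the large errors below are not caused by misspecification. Conditions (C2) and (C4) correspond to those of Vogt and Schmid. Condition (C3) restricts the class proportions, but allows $n\le p$ as well as their regime $n\gg p$.

### 4.2 Main results

We begin with average linkage.

**Theorem 4.1.** *Under (C1)–(C4), with average linkage, $\widehat K_0-K_0$ converges in distribution to a Poisson variable with mean $\lambda$.*

At $\alpha=0.05$, the limiting probability of two or more superfluous clusters is thus about $0.0013$.

To describe single linkage, let $\beta=1/\sqrt3$, and let $W$ be a positive random variable with
$$\mathbb P(W>t)=\sum_k\pi_k\exp(-\pi_kt^\beta).$$
Its mean is $\rho=\Gamma(1+\sqrt3)\sum_k\pi_k^{1-\sqrt3}$. Put $\Lambda(s)=\mathbb E(\lambda-sW)_+$, and let $Z_m$ be a sum of $m$ independent standard exponential variables, with $Z_0=0$.

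**Theorem 4.2.** *Under (C1)–(C4), with single linkage, $\widehat K_0-K_0$ converges in distribution to a variable $N$ with*
$$\mathbb P(N\le m)=\mathbb E\exp\{-\Lambda(Z_m/\rho)\},\qquad m=0,1,\ldots$$
*As $m\to\infty$,*
$$\mathbb P(N>m)\sim\frac{\lambda^{1+\beta}\rho^{\beta}\sum_k\pi_k^2}{1+\beta}\;m^{-1/\sqrt3}.$$
*In particular, $\mathbb EN=\infty$ for every $\alpha$.*

With $k$-means, the excess is not even tight.

**Theorem 4.3.** *Assume (C1)–(C4). Run the $k$-means algorithm until convergence or for $T\le\min(n,p)^{1-\delta}$ iterations, whichever comes first, where $T$ is deterministic. Then there is $c>0$ such that*
$$\mathbb P(\widehat K_0=K_0)\to1-\alpha,\qquad\mathbb P(\widehat K_0>n^c)\to\alpha .$$

Thus (1.1) holds, but moderate overestimates have vanishing probability. For homogeneous data we can identify the exponent.

**Theorem 4.4.** *Assume (C1)–(C4) and $K_0=1$. Suppose that either*

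1. *the starting partitions are used without iteration, or*
2. *$n\le p^{1.01}$ and the $k$-means algorithm is run to convergence, with no cap.*

*Then $\mathbb P(\widehat K_0=1)\to1-\alpha$ and, for every $\epsilon>0$,*
$$\mathbb P\big(n^{25/98-\epsilon}\le\widehat K_0\le n^{25/98+\epsilon}\big)\to\alpha .$$

Case 2 is exactly the estimator of Vogt and Schmid, and it covers part of their regime $n\gg p$. The exponent comes from the seeding. We show that the farthest-first traversal of a Gaussian sample takes $n^{25/98+o(1)}$ steps to reach the points of largest norm, although it is designed to look for remote points.

## 5 Extensions

**A correction.** Let $B_K$ be the number of subjects with $\widehat\Delta_i^{[K]}>q(\alpha)$. Charging one extra cluster for each of them leads to the estimator
$$\widetilde K_0=\min_{K\ge1}(K+B_K).$$
It never exceeds $\widehat K_0$ and has no tuning parameter besides $\alpha$.

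**Proposition 5.1.** *Assume (C1)–(C4), and use any algorithm that recovers the classes at $K=K_0$ with probability tending to one. Then $\widetilde K_0$ satisfies (1.1), and for every $m\ge 0$,*
$$\limsup\mathbb P(\widetilde K_0>K_0+m)\le\mathbb P(\mathrm{Poisson}(\lambda)>m).$$

*Proof.* By Lemma S.3, with probability tending to one, $K+B_K>K_0$ for all $K\neq K_0$, and $B_{K_0}$ is the size of the set $\mathcal E$ defined in the Supplement. This size has a Poisson limit with mean $\lambda$. ∎

**Open cases.** We do not treat complete linkage or non-Gaussian errors. For $k$-means without a cap, we have a proof only in the setting of Theorem 4.4. The constant $1.01$ there is not optimized.

Our statements are asymptotic, and we have run no simulations. The published ones do point in the same direction. In the lowest-noise designs of Table 3 of Vogt and Schmid (2017), five of the eleven overestimates exceed $K_0$ by at least two. Under the Poisson law, that proportion would be about $2.5\%$.

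## References

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 764–785.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 333–366.

Borysov, P., Hannig, J. and Marron, J. S. (2014). Asymptotics of hierarchical clustering for growing dimension. *J. Multivariate Anal.* 124, 465–479.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 293–306.

Heiny, J. and Kleemann, C. (2023). Maximum interpoint distance of high-dimensional random vectors. arXiv:2302.06965.

Hsing, T. and Rootzén, H. (2005). Extremes on trees. *Ann. Probab.* 33, 413–444.

Hu, W. (2026). Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs. arXiv:2611.30377.

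Jin, J., Ke, Z. T., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.* 118, 2101–2116.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026). The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Penrose, M. D. (1998). Extremes for the minimal spanning tree on normally distributed points. *Adv. Appl. Probab.* 30, 628–639.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* 63, 117–126.

Vogt, M. and Schmid, M. (2017). Clustering with statistical error control. arXiv:1702.02643.

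Woodroofe, M. (1982). On model selection and the arc sine laws. *Ann. Statist.* 10, 1182–1194.

Wu, D., Bien, J. and Panigrahi, S. (2025). Hierarchical clustering with confidence. arXiv:2512.06522.

# Supplement

We write "whp" for "with probability tending to one". The constants $C,c_1>0$ may change from line to line. Without loss of generality, $\sigma=1$ and $\delta<1/4$.

The centred data lie in a space of dimension $d=p-1$. In that space we write them as $y_i=\mu_k+x_i$ for $i\in G_k$, where the $x_i$ are independent $N(0,I_d)$ vectors. Put
$$L=\sqrt{2\log n},\qquad u=L\sqrt d,\qquad\tau=p^{1/2-\delta/2},$$
$$w(x)=\frac{\|x\|^2-d}{u},\qquad g(x,v)=\frac{\langle x,v\rangle}{u},\qquad D_{ij}=\frac{\|y_i-y_j\|^2-2d}{u}.$$
We call $w_i=w(x_i)$ the *level* of $i$, and write $g_{ij}=g(x_i,x_j)$. Within a class,
$$D_{ij}=w_i+w_j-2g_{ij}.$$
A bar with a subscript $A$ denotes an average over $A$. Note that $d/n+L^3=o(\tau)$.

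## Auxiliary results

Call a family of vectors *regular* if, uniformly, their squared lengths are $d+O(u)$ and their pairwise inner products are $O(u)$. Let $\bar\Phi$ be the standard normal tail function.

**Lemma S.1.** *Let $x\sim N(0,I_d)$.*

*(a) Uniformly for bounded $t$ and $\|v\|^2\le Cd$,*
$$\mathbb P\big(\pm\{w(x)-2g(x,v)\}>t\big)\sim\bar\Phi\big(tL/\sqrt{2+4\|v\|^2/d}\big).$$
*In particular, $\mathbb P(\pm w(x)>t)=n^{-t^2/2+o(1)}$ for fixed $t>0$.*

*(b) For $t>0$, $\mathbb P(g(x,v)>t)\le n^{-t^2d/\|v\|^2}$. Conditionally on $\|x\|$, the same bound holds with the exponent multiplied by $d/\|x\|^2$.*

*(c) Fix $0\le b<\sqrt\gamma$. For a regular family of at least $n^\gamma/3$ vectors $v_l$, the probability $\mathbb P(\max_lg(x,v_l)\le b)$ is smaller than any power of $1/n$.*

*(d) Fix $w,b_1,\ldots,b_M$, and let $v_1,\ldots,v_M$ be regular. There is a law $\mathbb Q$ with the following properties.*

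- *Under $\mathbb Q$, $w(x)\to w$ and $g(x,v_l)\to b_l$ in probability.*
- *If $\langle v,v_l\rangle=O(u)$ for all $l$, then under $\mathbb Q$ the variable $g(x,v)$ is normal with mean $o(1)$ and variance $(1+o(1))\|v\|^2/u^2$.*
- *If $\mathbb Q(E)\to1$, then $\mathbb P(E)\ge n^{-I-o(1)}$, where $I=w^2/2+\sum_lb_l^2$ is called the cost.*

*(e) Fix $\gamma\in(0,1)$ and $\epsilon>0$. To each sequence $S$ of at most $n^\gamma+1$ indices, attach a set $E_S\subseteq\mathbb R^d$ determined by $(x_l)_{l\in S}$. Whp, for every $S$ such that $E_S$ has Gaussian measure at least $n^{-1+\gamma+\epsilon}$, every class contains some $j\notin S$ with $x_j\in E_S$.*

**Proof.** (a) Rotate $v$ to a multiple of $(1,\ldots,1)$. The variable is then a normalized sum of $d$ i.i.d. terms, with variance $2+4\|v\|^2/d$ and a uniformly bounded exponential moment. Cramér's theorem (Petrov, 1975, Chapter VIII) gives relative error $o(1)$ for standardized deviations $o(d^{1/6})$. Ours are $O(L)$.

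(b) These are the normal tail bound and the bound $e^{-ds^2/2}$ on the measure of the spherical cap $\{\theta:\theta_1>s\}$.

(c) The variables $\langle x,v_l\rangle/\|v_l\|$ have correlations at most $r=d^{-1/3}$. By Slepian's inequality, we may replace them by $\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_l$ with independent standard normal $\xi_l$. Distinguishing whether $\sqrt r\,\xi_0<-1$ gives the bound $\exp(-d^{1/3}/2)+\exp(-n^{\gamma-b^2+o(1)})$.

(d) Take $\mathbb Q=N\big(Ld^{-1/2}\sum_lb_lv_l,\ (1+wLd^{-1/2})I_d\big)$. The first two properties are immediate. The Kullback–Leibler divergence of $\mathbb Q$ from $\mathbb P$ is $\mathrm{KL}=(I+o(1))\log n$, and $\log\mathbb P(E)\ge-(\mathrm{KL}+\log2)/\mathbb Q(E)$.

(e) There are $\exp(O(n^\gamma\log n))$ sequences, and each fails with probability at most $\exp(-c_1n^{\gamma+\epsilon})$. ∎

**Lemma S.2.** *Each of the following holds whp.*

*(a) $\max_i|w_i|$ and $\max_{i\ne j}|g_{ij}|$ are at most $\sqrt2+o(1)$. Moreover, $g(x_i,\mu_k)=O(1)$ and $\langle x_i,\bar x_{G_k}\rangle=o(\tau)$, uniformly in $i$ and $k$.*

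*(b) For every nonempty $A$, with $m=|A|$,*
$$\big|\|\bar x_A\|^2-d/m\big|\le C\big(L\sqrt{d/m}+L^2\big).$$
*This fails with probability $O(n^{-2})$.*

*(c) For fixed $m\in\{1,2\}$, $b\ge0$ and $\zeta>0$, every family of at least $n^{(b+\zeta)^2}$ disjoint sets of size $m$ contains distinct $A,B$ with $m\,g(\bar x_A,\bar x_B)>b$.*

*(d) For fixed $\eta>0$ and a constant $M=M(\eta)$, no $M$ subjects satisfy $g_{ij}\le-\eta$ for all pairs.*

**Proof.** Part (a) follows from Lemma S.1(a),(b) and union bounds. In the last claim, the term $x_i$ of the average contributes $O(d/n)$, and the remaining terms contribute $O(L\sqrt{d/n})$.

For (b), note that $m\|\bar x_A\|^2\sim\chi_d^2$. Apply the inequality $\mathbb P(|\chi_d^2-d|>2\sqrt{dt}+2t)\le2e^{-t}$ of Laurent and Massart (2000) with $t=3m\log n$, and sum over $A$.

For (c), fix two subfamilies of $k=\lfloor n^{(b+\zeta)^2}/2\rfloor$ sets each, all sets being disjoint. The vectors $\sqrt m\,\bar x_A$ are independent and standard normal, and they are regular on the event in (a). Condition on the first subfamily. By Lemma S.1(c), each member of the second has no partner in the first with probability at most $n^{-5}$. The union bound gives $n^{4k}n^{-5k}\to0$.

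For (d), such a set would have $\|\bar x_A\|^2\le d/M+2u/M-\eta u(1-1/M)$. This contradicts (b) for large $M$. ∎

By (a), whp the distances $D_{ij}$ are uniformly bounded within classes and tend uniformly to infinity between classes.

Let $t_n=p+\sqrt{2p}\,q(\alpha)$. By (C4), a partition is accepted exactly when all $\mathrm{RSS}_i\le\widehat t$, where $\widehat t=t_n+o_p(\tau)$. Define the set of *exceedances*
$$\mathcal E=\{i:\|x_i\|^2>t_n\}.$$

Let $\bar F$ be the tail function of $\chi_d^2$. The variables $U_i=n\bar F(\|x_i\|^2)$ are independent and uniform on $(0,n)$, so they converge to a unit Poisson process. By Lemma S.1(a), a shift of order $\tau$ changes $\bar F$ by a factor $1+o(1)$ in the relevant range. In particular, $n\bar F(t_n)\to\lambda$. For fixed $J$, we obtain:

- $|\mathcal E|$ converges to a Poisson variable with mean $\lambda$.
- The exceedances and the $J$ longest vectors have level $\sqrt2+o_p(1)$.
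- Whp, no $\|x_i\|^2$ is within $3\tau$ of $t_n$, and the $J+1$ largest values are more than $3\tau$ apart.

**Lemma S.3.** *Fix $J$. Whp, the following hold.*

*(a) Every partition into fewer than $K_0$ clusters has more than $K_0$ subjects with $\mathrm{RSS}_i>\widehat t$.*

*(b) Let $|S|\le J$, and take the partition into the singletons of $S$ and the sets $G_k\setminus S$. Then $\mathrm{RSS}_i>\widehat t$ exactly for $i\in\mathcal E\setminus S$.*

**Proof.** (a) Some cluster contains a fraction at least $1/K_0$ of each of two classes. Its mean $z$ is at distance at least $\sqrt{\delta_0p}/2$ from one of the two signals, say $\mu_k$. Let $A$ be its intersection with $G_k$, with any $K_0$ subjects removed. The average of $\mathrm{RSS}_i$ over $A$ equals
$$d+u\bar w_A-\|\bar x_A\|^2+\|\mu_k+\bar x_A-z\|^2.$$
This is at least $d+c_1p$, because $\|\bar x_A\|^2=o(d)$.

(b) By Lemma S.2(a),(b), $\mathrm{RSS}_i=\|x_i\|^2+o(\tau)$ for $i\notin S$. ∎

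## Proof of Theorem 4.1

Fix $J$, and let $\mathcal T$ consist of the $J$ subjects of highest level. We show that whp the last $J$ within-class merges attach the members of $\mathcal T$ to their classes, in increasing order of level. Lemma S.3 then gives $\widehat K_0-K_0=|\mathcal E|$ on the event $|\mathcal E|\le J$, which proves the theorem.

Fix a class $G$, put $G'=G\setminus\mathcal T$ and $n'=|G'|$, and run average linkage on $G'$ alone. Write
$$D(A,B)=\bar w_A+\bar w_B-2g(\bar x_A,\bar x_B)$$
for the average distance. For each of the fewer than $2n$ clusters $A\ne G'$ in this dendrogram, let $h(A)$ be the height at which $A$ is merged. If $B$ is a union of other clusters present at that moment, then $D(A,B)\ge h(A)$. It follows that
$$h(A)\le D(A,G'\setminus A),\qquad D(A,A')\ge\min\{h(A),h(A')\}\tag{S.1}$$
for any disjoint clusters $A,A'$ of the dendrogram.

Split $G'$ into any two nonempty sets $A,B$ with $m=|A|\le n'/2$. By Lemma S.2(a),(b),
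$$\langle\bar x_A,\bar x_B\rangle=\frac{n'\langle\bar x_A,\bar x_{G'}\rangle-m\|\bar x_A\|^2}{n'-m}=o(\tau).\tag{S.2}$$
Furthermore, $|\bar w_B|\le(2/n')\sum_j|w_j|=o_p(1)$. Since $\bar w_{G'}=o_p(\tau/u)$, we also have
$$\bar w_A+\bar w_B=\frac{(n'-2m)\bar w_A+n'\bar w_{G'}}{n'-m}\le(\bar w_A)_++o_p(\tau/u).$$
Together with (S.1), this shows that all heights satisfy
$$h(A)\le\max_{j\notin\mathcal T}w_j+o_p(\tau/u).\tag{S.3}$$

The main step is to show that whp
$$D(\{i\},A)-h(A)=w_i+s_A-2g(x_i,\bar x_A)>0\tag{S.4}$$
for all $i\in\mathcal T\cap G$ and all clusters $A\ne G'$, where $s_A=\bar w_A-h(A)$. Condition on all norms and on the vectors outside $\mathcal T$. This fixes the dendrogram and leaves the directions in $\mathcal T$ uniform, so Lemma S.1(b) applies. Put $m=|A|$.

*Case $m>n'/2$.* A union bound gives $|\langle x_i,\bar x_A\rangle|\le2L\|\bar x_A\|=o(\tau)$. By (S.1) and (S.2), $s_A\ge-\bar w_{G'\setminus A}-o(\tau/u)$. As $w_i$ exceeds every level in $G'$ by $3\tau/u$, (S.4) follows.

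In the remaining cases, the same two formulas give $s_A\ge-o(1)$.

*Case $3\le m\le n'/2$.* Here $\|\bar x_A\|^2\le(1/3+o(1))d$. Since $3\cdot0.7^2>1$, a union bound gives $2g(x_i,\bar x_A)\le1.4<\sqrt2$.

*Case $m\in\{1,2\}$.* Clusters of equal size are disjoint. Group those of size $m$ according to the square $[w,w+\zeta)\times[s,s+\zeta)$ that contains $(\bar w_A,s_A)$, using a grid of mesh $\zeta=10^{-3}$. Only boundedly many squares occur, and $s\ge-\zeta$.

If a group has at most $n^{\gamma+o(1)}$ members, then whp $2g(x_i,\bar x_A)\le2\sqrt{\gamma/m}+\zeta$ throughout the group. We have three bounds on $\gamma$:

- Trivially, we may take $\gamma=1$.
- If $w>0$, every cluster in the group contains a subject of level at least $w$. So we may take $\gamma=(1-w^2/2)_+$.
- By (S.1), two clusters in the group have $g(\bar x_A,\bar x_{A'})\le(w+s+3\zeta)/2$. By Lemma S.2(c), we may take $\sqrt\gamma=m(w+s)_+/2+4\zeta$.

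Up to an additive $9\zeta$, these give the following bounds.

| Size | Range | Bound on $2g(x_i,\bar x_A)$ |
|---|---|---|
| $m=1$ | $w\ge1.2$ | $1.06$ |
| $m=1$ | $w<1.2$ | $1.2+s$ |
| $m=2$ | $w\ge0.4$ | $1.36$ |
| $m=2$ | $s\ge0.4$ | $\sqrt2$ |
| $m=2$ | $w,s<0.4$ | $0.8\sqrt2$ |

Each bound is below $\sqrt2+s-0.04$. This proves (S.4).

Two members of $\mathcal T\cap G$ are at distance $2\sqrt2+o_p(1)$, which exceeds all heights in (S.3). In view of (S.4), the algorithm on the full sample therefore reproduces the dendrogram of $G'$ before it merges any member of $\mathcal T\cap G$.

Finally, for $S\subseteq\mathcal T$ and $i\in S\cap G$, we have $D(\{i\},G\setminus S)=w_i+o_p(\tau/u)$. By (S.3) and the gaps between the top levels, these merges come after all other within-class merges, in increasing order of $w_i$. ∎

## Proof of Theorem 4.2

**Step 1: reduction to isolated points.** Join $i$ and $j$ when $D_{ij}\le h$. The single linkage clusters at height $h$ are the components of this graph. We claim that whp, simultaneously for all $h\in[-1.05,-1.03]$, each class consists of isolated points and one further component.

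Two subjects of level above $0.9$ are not adjacent, because their distance is at least $1.8-2\sqrt2-o(1)>-1.03$.

For two subjects of level at most $0.9$ in the same class, apply Lemma S.1(d) with $w=-1$ and $b_1=b_2=0.48$. The cost is $0.9608<1$. By Lemma S.1(e), every such pair has a common neighbour at distance at most $-1.06+o(1)$ from both. This proves the claim.

**Step 2: the joint law of norm and isolation.** Define $b_n$ by $n\bar\Phi(b_n)=1$, and put
$$h_s=\frac{(\sqrt2-\sqrt6)b_n-\sqrt2(\log s)/b_n}{L},\qquad s>0.$$
For fixed $s$, $h_s\to\sqrt2-\sqrt6\in(-1.05,-1.03)$. Define $S_i$ by $h_{S_i}=\min_{j\ne i}D_{ij}$. Then $i$ is isolated at height $h_s$ exactly when $S_i<s$.

For $j$ in the class of $i$ and $|w_i|\le3$, Lemma S.1(a) gives
$$n\,\mathbb P(D_{ij}\le h_s\mid x_i)\sim n\bar\Phi\big((w_i-h_s)L/\sqrt6\big).\tag{S.5}$$
Write $w_iL/\sqrt2=b_n-z/b_n$. The argument of $\bar\Phi$ in (S.5) is then $b_n-\beta(z-\log s)/b_n$. If $U_i=t$ is fixed, then $z=\log t+o(1)$, so (S.5) tends to $(t/s)^\beta$. Hence, for $i\in G_k$,
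$$\mathbb P(S_i<s\mid U_i=t)\to\exp\{-\pi_k(t/s)^\beta\}.$$

Now fix the values $U_i$ of finitely many subjects. Their mutual $g_{ij}$ are $o_p(1)$, so whp they are not adjacent. Suppose that another subject $j$ is adjacent to two of them, and let $v$ be the midpoint of their noise vectors. Then $w_j-2g(x_j,v)\le-\sqrt6+o(1)$, with $\|v\|^2\sim d/2$. This has probability $n^{-3/2+o(1)}=o(1/n)$. The isolation events are therefore asymptotically independent.

By dominated convergence, the factorial moment measures of $\{(U_i,S_i):U_i\le M\}$ converge for every $M$. The limit is the Poisson process of points $(U,U/W)$, where $U$ runs through a unit Poisson process and the marks are independent copies of $W$.

We must also exclude isolated points with large $U_i$. The hazard rate of the normal law at $t\ge0$ lies between $t$ and $t+1$. For $0\le z\le b_n^2$, this shows that $U_i\le2e^{2z}$ and that (S.5) is at least $c_se^{z/5}$, with $c_s>0$. So (S.5) is at least $c_s'U_i^{1/10}$. By monotonicity, this bound extends to $-3\le w_i<0$. The expected number of $i$ with $|w_i|\le3$, $U_i>M$ and $S_i<s$ is thus at most
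$$\int_M^\infty\exp(-c_s''t^{1/10})\,dt,$$
which tends to zero as $M\to\infty$.

**Step 3: the limit law.** For fixed $m$, Steps 1 and 2 show that whp the partition with $K_0+m$ clusters splits off the $m$ subjects with the smallest $S_i$. By Lemma S.3, $\widehat K_0-K_0$ converges to the rank $N$, in the order of the second coordinate, of the last point with $U<\lambda$. Here $N=0$ if there is no such point.

The second coordinates form a Poisson process of rate $\mathbb EW=\rho$. The expected number of points with $U<\lambda$ and second coordinate above $s$ is
$$\int_0^\lambda\mathbb P(W<t/s)\,dt=\Lambda(s).$$
The event $N\le m$ says that no such point follows the $m$-th point, whose position is distributed as $Z_m/\rho$. The strong Markov property gives the stated distribution function.

As $s\to\infty$,
$$\Lambda(s)\sim\frac{\lambda^{1+\beta}\sum_k\pi_k^2}{1+\beta}\,s^{-\beta},$$
and $\Lambda(s)\le Cs^{-\beta}$ for all $s>0$. Since $Z_m/m\to1$ and $\mathbb E(Z_m/m)^{-2\beta}$ is bounded for $m\ge2$, the tail formula follows by uniform integrability. ∎

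## Proof of Theorem 4.3

Let $H_k=\min_{l<k}D_{i_ki_l}$. This sequence is nonincreasing, and the first $k$ seeds have mutual distances at least $H_k$.

We often use *leave-one-out seeds*. For $j\ne i_1$, the traversal of the sample without $j$ is independent of $x_j$. It agrees with the full traversal until $j$ is selected. Since $\mathbb E|\mathcal E|=O(1)$, a property that has probability $1-o(1)$ given $j\in\mathcal E$, uniformly in $j$, holds whp for all exceedances.

Whp, the first $K_0$ seeds lie in distinct classes. The starting partition for $K_0$ is then the true one, and by Lemma S.2 it is a fixed point of the iteration. So $\widehat K_0=K_0$ whp on $\{\mathcal E=\emptyset\}$. It remains to show that $\widehat K_0>n^c$ whp on the complement. We use two lemmas, whose proofs follow the main argument.

**Lemma S.4.** *There is $\gamma_0>0$ such that whp no exceedance is among the first $n^{\gamma_0}$ seeds.*

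For a small $c\in(0,\gamma_0)$, put
$$K_n=\lceil n^c\rceil,\qquad\vartheta=n^{-3c},\qquad\ell=L\sqrt{\vartheta d}.$$
From now on, "the seeds" are the first $K_n$ seeds.

**Lemma S.5.** *Whp the seeds have margin $\ell$. That is, for every non-seed $j$ and $2\le k\le K_n$,*
$$\min_{l<k}\|y_j-y_{i_l}\|^2\le\min_{l<k}\|y_{i_k}-y_{i_l}\|^2-\ell .$$

**Step 1: the iterations as matrix–vector queries.** Let $X$ be the matrix with rows $x_i^\top$. Fix a deterministic sequence $s$ of $K_n$ distinct indices, and use it in place of the seeds. All the runs with $K\le K_n$ can be carried out by adaptively querying products $X^\top e$ ("left") and $Xv$ ("right"):

- First query $X\mu_k$, $X^\top e_{s_l}$ and $Xx_{s_l}$ for all $k$ and $l$, where $e_j$ is the $j$-th unit vector.
- Then query $X^\top\mathbf 1_A$ and $X\bar x_A$ for each cluster $A$ that occurs, including the final ones.

These answers determine all assignments, because $\|y_j\|^2$ cancels when two distances from $y_j$ are compared. The number of queries is at most $Q=CK_n^2(T+1)$. By (C3) and the cap on $T$, we can choose $c$ so small that, for large $n$,
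$$Q\le\vartheta d,\qquad\vartheta\sqrt d\to\infty,\qquad Q/\vartheta+8K_0K_n^2d/\tau\le n^{1-c}.$$

Consider the at most $K_0K_n^2$ vectors $v=\bar y_A-\mu_k$, where $A$ is a final cluster. *Flag* $i$ if $\langle x_i,v\rangle^2>\tau\|v\|^2$ for one of them. The flags are determined by the answers. An unflagged subject has
$$\mathrm{RSS}_i^{[K]}\ge\|x_i\|^2-\tau\qquad\text{for all }K\le K_n .$$
It therefore suffices to show that whp no exceedance is flagged when $s$ is the actual seed sequence.

The subjects flagged by one $v$, with one sign of $\langle x_i,v\rangle$, form a set $B$ with $\|\bar x_B\|^2>\tau$. By Lemma S.2(b), $|B|\le4d/\tau$.

Let $P$ be the projection onto the span of the left queries made so far. Call $i$ *marked* if it is flagged or if $\|Pe_i\|^2$ eventually exceeds $\vartheta$. Since $\sum_i\|Pe_i\|^2\le Q$, at most $n^{1-c}$ subjects are marked on the event of Lemma S.2(b).

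**Step 2: an unobserved radius.** Fix $i\notin s$. Stop just before the query that would make $\|Pe_i\|^2>\vartheta$, or at the end if there is no such query. Let $\mathcal F$ be generated by the answers up to this time. The next query is determined by $\mathcal F$, so the event that $i$ is marked belongs to $\mathcal F$. The initial queries have all been made.

Let $P'$ be the projection onto the span of the right queries, and put $d'=d-\operatorname{rank}P'$. Conditionally on $\mathcal F$,
$$X\overset{d}{=}\mathbb E[X\mid\mathcal F]+(I-P)\widetilde X(I-P'),$$
with $\widetilde X$ an independent standard Gaussian matrix. This is the Gaussian conditioning identity. It follows by induction, since each answer is a linear function of $X$ given the earlier answers.

Put $\psi=\|Pe_i\|^2\le\vartheta$ and $f=(I-P)e_i/\sqrt{1-\psi}$. Write $(I-P')X^\top f=r\omega$ with $r\ge0$ and $\|\omega\|=1$. Then
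$$X=X_0+rf\omega^\top,\qquad x_i=a+\sqrt{1-\psi}\,r\omega,\qquad a=\mathbb E[x_i\mid\mathcal F].$$
Given $\mathcal F$, the direction $\omega$ is uniform in a space of dimension $d'$. Given $\mathcal G=\sigma(\mathcal F,X_0,\omega)$, the variable $r^2$ is $\chi^2_{d'}$.

Let $V=\|a\|^2+(1-\psi)d'$. By the symmetry of $\omega$, for $0<\theta\le1/2$,
$$\mathbb E\big[e^{\theta\|x_i\|^2/2}\mid\mathcal F\big]\ge e^{\theta\|a\|^2/2}\{1-\theta(1-\psi)\}^{-d'/2}.$$
The left side has mean $(1-\theta)^{-d/2}$. With $\phi(\theta)=-\log(1-\theta)-\theta$, we have $d\phi(\theta)-d'\phi(\theta(1-\psi))\le3\theta^2\vartheta d$. Hence
$$\mathbb Ee^{\theta(V-d)/2}\le e^{3\theta^2\vartheta d/2}.$$
Taking $\theta=1/(6\vartheta\sqrt d)$ gives $\mathbb P(V>d+\sqrt d)\le e^{-1/(24\vartheta)}$. If $V\le d+\sqrt d$, then $\|a\|^2\le3\vartheta d$. The spherical cap bound and Gaussian concentration now show that
$$V\le d+\sqrt d,\qquad|\langle a,\omega\rangle|\le1,\qquad r\le\sqrt{d'}+\vartheta^{-1/2},\tag{S.6}$$
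except with probability $Ce^{-c_1/\vartheta}$. There are at most $n^{K_n+1}$ pairs $(s,i)$, so whp (S.6) holds for all of them.

**Step 3: shrinking the radius.** Let $\Omega_{s,i}$ be the event that all of the following hold:

- the seeds are $s$, with margin $\ell$;
- the bounds of Lemma S.2(a) and (S.6) are satisfied;
- $i$ is a marked exceedance.

Under the first two bounds of (S.6),
$$\|x_i\|^2\le d+\sqrt d+2r+(1-\psi)(r^2-d').\tag{S.7}$$
So $\Omega_{s,i}$ requires $r^2-d'\ge(\sqrt2-o(1))u$. It follows that $\mathbb P(\Omega_{s,i}\mid\mathcal G)\le n^{-1+o(1)}$.

Suppose that, for given $\mathcal G$, some value of $r$ realizes $\Omega_{s,i}$. Replace it by any $r'\in[\sqrt{d'}-2,\sqrt{d'}]$. This has the following effects.

- The seed rows do not move, because $f_{s_l}=0$.
- All inner products with the seeds and the signals stay the same, because $\omega$ is orthogonal to them.
- By (S.7), $\|x_i\|^2$ falls to at most $d+3\sqrt d<t_n$.
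- Every other row $x_j$ moves along $\omega$ by at most $2$, because $|f_j|\le\sqrt\vartheta$. Moreover,
$$|\langle x_j,\omega\rangle|=\frac{|\langle x_j,x_i-a\rangle|}{r\sqrt{1-\psi}}\le C\sqrt{\vartheta d}.$$
So $\|x_j\|^2$ changes by less than $\ell$.

Because of the margin, the seeds are still $s$. The interval for $r'$ has conditional probability at least $1/3$, and being marked is $\mathcal G$-measurable. Therefore
$$\mathbb P(\Omega_{s,i})\le n^{-1+o(1)}\,\mathbb P(\text{the seeds are }s,\ i\text{ is marked}).$$
Summing over $s$ and $i$ gives $n^{-1+o(1)}$ times the expected number of marked subjects, which is at most $n^{-c+o(1)}$. Together with Lemmas S.4 and S.5, this shows that whp no exceedance is flagged. ∎

**Proof of Lemma S.4.** We use the following form of Lemma S.1(d). If $0<b\le1/(2M)$, then level $\sqrt2-b$, together with $g=-b$ for at most $M$ given vectors, has cost
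$$(\sqrt2-b)^2/2+Mb^2\le1-b/2.\tag{S.8}$$

We first show that whp the first $K_0$ seeds have level at most $\sqrt2-\eta$, for some $\eta\in(0,1)$. This is clear for $i_1$. For $2\le k\le K_0$, let $i_k$ lie in the class with signal $\mu$. Within that class, it maximizes
$$w_j+\min_{l<k}\{a_l-2g(x_j,v_l)\},\qquad\text{where }v_l=y_{i_l}-\mu,\quad a_l=\|v_l\|^2/u.$$
The expected number of subjects with level at least $\sqrt2-\eta$ is at most $n^{\sqrt2\eta+o(1)}$. By Lemma S.1(b) for leave-one-out seeds, whp none of them can be selected with a value above $\sqrt2+\min_la_l+C\sqrt\eta$.

On the other hand, apply (S.8) to $x_{i_1},\ldots,x_{i_{k-1}}$ with $b=1/(2K_0)$. Under $\mathbb Q$, the terms $g(x,\mu_l)$ are $o_p(1)$. Lemma S.1(e) then supplies a subject with value at least $\sqrt2+\min_la_l+b-o(1)$. The claim follows for small $\eta$.

Now take $M=M(\eta/4)$ from Lemma S.2(d), and put $b=\min\{1/(2M),\eta/16\}$ and $\gamma_0=b^2/100$. Fix a class $G$. For $k>K_0$, let $S_k=G\cap\{i_1,\ldots,i_{k-1}\}$, and let $\underline w_k\le\sqrt2-\eta$ be the lowest level in $S_k$. We prove by induction that
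$$H_k\ge\sqrt2+\underline w_k+b/2\qquad\text{for }K_0<k\le n^{\gamma_0}.\tag{S.9}$$

By the induction hypothesis, the members of $S_k$ have mutual distances at least $\sqrt2+\underline w_k$. This is vacuous for $k=K_0+1$. Call a member *low* if its level is at most $\underline w_k+\eta/4$. Two low members have $g\le-\eta/4$, so there are fewer than $M$ of them.

Apply (S.8) to the low members. With $\mathbb Q$-probability tending to one, $g\le b$ for all other members, because $\gamma_0<b^2$. The new point is then at distance at least $\sqrt2+\underline w_k+b-o(1)$ from every member of $S_k$. Lemma S.1(e) provides such a subject in $G$, which proves (S.9).

Finally, since $\gamma_0<(b/8)^2$, whp every exceedance has $|g|\le b/8$ with its first $n^{\gamma_0}$ leave-one-out seeds. If an exceedance in $G$ were selected at step $k$, we would have $H_k\le\sqrt2+\underline w_k+b/4+o(1)$. This contradicts (S.9). ∎

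**Proof of Lemma S.5.** Fix $j\ne i_1$. Condition on the other rows, and on the projection of $x_j$ onto the span of the signals and the leave-one-out seeds. The squared norm $\chi$ of the remaining component is $\chi^2_{d''}$, with $d''\sim d$. There is a number $t$, fixed by the conditioning, such that $j$ is a seed when $\chi>t$ and violates the margin when $t-\ell<\chi\le t$.

On $(0,d''+5u]$, the logarithmic derivative of the density of $\chi$ is at least $-CL/\sqrt d$. If $t\le d''+4u$, compare the interval $(t-\ell,t]$ with $(t,t+\sqrt d/L]$. If $t>d''+4u$, use Lemma S.1(a). In both cases,
$$\mathbb P(t-\ell<\chi\le t)\le C\,\frac{\ell L}{\sqrt d}\,\mathbb P(\chi>t)+n^{-2}.$$
There are $K_n$ seeds, so summing over $j$ bounds the failure probability by $CK_nL^2\sqrt\vartheta+1/n=o(1)$. ∎

## Proof of Theorem 4.4

By Lemma S.3, $\widehat K_0=1$ whp on $\{\mathcal E=\emptyset\}$. Put
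$$\gamma_*=\frac{25}{98},\qquad w_*=\frac{6\sqrt2}{7},\qquad b_*=\frac{\sqrt2}{14}.$$
These numbers solve the equations
$$w_*=\frac{\sqrt2}2+\sqrt{\gamma_*},\qquad w_*+2b_*=\sqrt2,\qquad\frac{w_*^2}2+b_*^2=1-\gamma_* .\tag{S.10}$$
For a set $S$ of subjects, let $f_S(x)=\min_{l\in S}\{w_l-2g(x,x_l)\}$. The distance from $j$ to its nearest member of $S$ is $w_j+f_S(x_j)$. Note that $w_{i_1}=o_p(1)$, and that $D_{ji_1}=\sqrt2+o_p(1)$ for every exceedance $j$.

**Step 1: later seeds have positive level.** We claim that whp
$$w_{i_k}>1/3\qquad\text{whenever }k\ge2\text{ and }H_k\ge1.4.\tag{S.11}$$

Let $k>\lceil n^{1/30}\rceil$. By Lemma S.1(c) for leave-one-out seeds, $i_k$ has $g\ge0.18$ with some earlier seed. If $w_{i_k}\le1/3$, then $H_k\le1/3+\sqrt2-0.36+o(1)<1.4$.

Now let $k\le\lceil n^{1/30}\rceil$ and $S=\{i_1,\ldots,i_{k-1}\}$. For an independent standard normal vector $x$, define $t_S$ by
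$$\mathbb P(f_S(x)\ge t_S)=\bar\Phi(1.02L).$$
Since $1.02^2>1+1/30$, a leave-one-out union bound gives $f_S(x_{i_k})<t_S$ for all these $k$. Thus $H_k<w_{i_k}+t_S$.

The function $f_S$ is Lipschitz with constant $(2+o(1))/L$. The Gaussian isoperimetric inequality yields
$$\mathbb P(f_S(x)\ge t_S-0.44)\ge\bar\Phi\big((0.8+o(1))L\big)=n^{-0.64-o(1)}.$$
Outside an event of probability $O(n^{-4})$, $|w(x)|$ and all $|g(x,x_l)|$ are at most $3$. Rescaling $x$ to a level in $[0.8,0.81]$ then changes $f_S$ by $o(1)$. As length and direction are independent,
$$\mathbb P\big(w(x)+f_S(x)\ge t_S+0.35\big)\ge n^{-0.64-0.32-o(1)}.$$
Since $0.96<1-1/30$, Lemma S.1(e) gives $H_k\ge t_S+0.35$. Hence $w_{i_k}>0.35$, which proves (S.11).

**Step 2: distance to a separated set.** Fix $H$, $\gamma$ and a small $\zeta>0$. Suppose that $|S|\le n^\gamma$, and that the members of $S$ have levels above $1/3$ and mutual distances at least $H$. Two members of level at most $w$ have $g\le w-H/2$. By Lemma S.2(c), whp every such $S$ satisfies
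$$|\{l\in S:w_l\le w\}|\le n^{((w-H/2)_++\zeta)^2}\qquad\text{for all }w\in\zeta\mathbb Z\cap[0,2].$$

Fix vectors $(x_l)_{l\in S}$ with these properties. Let $x$ be any random vector with $\mathbb P(g(x,x_l)>t)\le n^{-t^2+o(1)}$ for each $t>0$, uniformly in $l$. By a union bound, whp
$$g(x,x_l)\le\min\{(w-H/2)_+,\sqrt\gamma\}+2\zeta$$
for every grid value $w$ and every $l\in S$ with $w_l\le w$. Minimizing over $w\ge1/3$, we obtain that whp
$$f_S(x)\ge\min\{1/3,\ H/2-\sqrt\gamma\}-5\zeta.\tag{S.12}$$
For $H=\sqrt2$ and $\gamma=\gamma_*$, the minimum equals $2b_*>0.2$.

**Step 3: the exceedances are not selected early.** Fix $\gamma<\gamma_*$. We show by induction that, for a small $\epsilon_1>0$, whp
$$H_k\ge\sqrt2+\epsilon_1\qquad\text{for all }2\le k\le n^\gamma .$$

By the induction hypothesis and (S.11), Step 2 applies to $S=\{i_2,\ldots,i_{k-1}\}$ with parameters $\sqrt2$, $\gamma_*$ and $\zeta=\epsilon_1/10$. Use Lemma S.1(d) with level $w_*+2\epsilon_1$ and $g(x,x_{i_1})=-b_*$. By (S.10) and (S.12), with $\mathbb Q$-probability tending to one, the new point is at distance at least $\sqrt2+\epsilon_1$ from $i_1$ and from all of $S$. The cost is $1-\gamma_*+O(\epsilon_1)<1-\gamma$. Lemma S.1(e) completes the induction.

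Since an exceedance is at distance $\sqrt2+o_p(1)$ from $i_1$, whp none is among the first $n^\gamma$ seeds.

**Step 4: the exceedances are selected soon afterwards.** Fix a small $\epsilon>0$. Put $H=\sqrt2-\epsilon$, and let $K^+$ be the last $k$ with $H_k\ge H$. We count the first $K^+$ seeds in two parts.

Those of level at most $w_*$ have mutual $g\le\sqrt{\gamma_*}+\epsilon/2$. By Lemma S.2(c), there are at most $n^{\gamma_*+C\epsilon}$ of them.

Every other seed $j$ satisfies
$$w_j-2g(x_j,x_{i_1}/12)=\tfrac{11}{12}w_j+\tfrac1{12}(D_{ji_1}-w_{i_1})\ge\tfrac{73}{84}\sqrt2-\epsilon .$$
Apply Lemma S.1(a) conditionally on $x_{i_1}$. The variance parameter is $2+1/36+o(1)$, so a given subject satisfies this inequality with probability at most $n^{-73/98+C\epsilon}$. By Markov's inequality, and adding the two parts, whp
$$K^+\le n^{\gamma_*+C\epsilon}.$$

Next, apply (S.12) to the leave-one-out seeds of $j$, other than $i_1$, that are selected at heights at least $H$. If $j$ is not among the first $K^+$ seeds, these are exactly $i_2,\ldots,i_{K^+}$. For small $\epsilon$ and $\zeta$, we get $f_S(x_j)\ge0.1$ whp, both unconditionally and given $j\in\mathcal E$. In comparison, $w_{i_1}-2g_{ji_1}=o_p(1)$. This has two consequences.

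- Whp every exceedance is among the first $K^+$ seeds. Otherwise its distance to all of them would exceed $H$, contradicting $H_{K^++1}<H$.
- By Markov's inequality, the cell of $i_1$ has $n(1-o_p(1))$ members for $K=K^+$, and hence for all $K\le K^+$.

The same argument, applied to the first $n^\gamma$ seeds, shows that whp every exceedance lies in the cell of $i_1$ for all $K\le n^\gamma$.

**Step 5: residuals of the starting partitions.** Let $K\le K^+$. A *version* of a cell is a nonempty set with the same non-seed members and at most $d^{0.3}$ seeds. Every cell is a version of itself.

By Lemma S.2, for any subject $i$ and any set $A$ of size $m$,
$$\|x_i-\bar x_A\|^2=\|x_i\|^2-\frac{2u}m\sum_{j\in A\setminus\{i\}}g_{ij}\mp(1+o(1))\frac dm+O(L^3).\tag{S.13}$$
The upper sign applies if $i\in A$, and the lower sign otherwise. Here we used $L\sqrt{d/m}\le d/(mL)+L^3$. In a version, the seeds contribute only $o(d/m)$ to the second term.

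Let $i$ be a non-seed, and let $B$ consist of the non-seeds other than $i$ in some cell. This set can be computed from the sample without $i$. A union bound over $i$, $K$ and the cells therefore gives $|\langle x_i,\bar x_B\rangle|\le2L\|\bar x_B\|$ whp. Consequently, for every non-seed $i$ and every version $A$,
$$\|x_i-\bar x_A\|^2=\|x_i\|^2\mp(1+o(1))\frac dm+O(L^3).\tag{S.14}$$

For $K\le n^\gamma$, the exceedances are non-seeds in a cell of size at least $n/2$. Their residuals are $\|x_i\|^2+o(\tau)>\widehat t$. So all these partitions are rejected if $\mathcal E\ne\emptyset$.

For $K=K^+$, no non-seed is an exceedance, and (S.14) puts the residuals of the non-seeds below $\widehat t$. It remains to consider the seeds. By Step 3, $K^+\ge n^{0.252}$ whp. By Lemma S.1(c), every non-seed $j$ then has $g_{jl}\ge1/2$ for some seed $l$. If $j$ lies in the cell of the seed $i$, it follows that
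$$w_i-2g_{ij}\le w_l-2g_{jl}\le\sqrt2-1+o(1)<1/2 .$$
Inserting this in (S.13) gives
$$\|x_i-\bar x_A\|^2\le d+u/2+O(L^3)\tag{S.15}$$
for every version $A\ni i$ of the cell of $i$. Since $\widehat t=d+(\sqrt2+o_p(1))u$, the partition for $K^+$ is accepted. As $\gamma<\gamma_*$ and $\epsilon$ were arbitrary, case 1 is proved.

**Step 6: the iterations.** Let $n\le p^{1.01}$, and take $\epsilon$ so small that $K^+\le d^{0.3}$.

By (S.11), a member $j$ of the cell of a seed $l\ne i_1$ satisfies $g(x_j,x_l-x_{i_1})\ge1/6-o(1)$. Given $x_l$ and $x_{i_1}$, this has probability at most $n^{-1/72+o(1)}$. A binomial tail bound and a union bound over $l$ show that whp every version of every cell except the first has at most
$$n^{71/72+o(1)}+d^{0.3}\le d^{0.997}$$
members.

Of any two cells, at least one therefore has $d/m\gg L^3$. By (S.14), a non-seed is strictly closer to the mean of any version of its own cell than to the mean of any version of another cell. By induction over the iterations, non-seeds never move, and all clusters remain versions of the cells. The conclusions of Step 5 for the non-seeds thus hold at convergence.

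Finally, consider a seed $i$ for $K=K^+$. If it never moves, (S.15) bounds its residual. Otherwise it first moves to a cluster $A'\not\ni i$ with $\|x_i-\bar x_{A'}\|^2\le d+u/2+O(L^3)$. By (S.13), this forces $d/|A'|=O(u)$, so that $|A'|\ge c_1\sqrt d/L\gg K^+$. The final version $A''$ of this cluster differs from $A'$ only by seeds. Using (S.13) again,
$$\|x_i-\bar x_{A''}\|^2\le d+u/2+o(u).$$
At convergence, $i$ is assigned to its nearest mean, so its residual obeys the same bound and is below $\widehat t$. The partition for $K^+$ is accepted, which proves case 2. ∎
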